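# Integrating Curved Discontinuities with Venetian Blind Sampling

Claude

*Autonomous unpublished manuscript*

Jittered sampling integrates a planar function with a curved discontinuity to an error of order $n^{-3/4}$ from $n$ samples. No non-adaptive equal-weight pattern has a better worst-case root mean square rate. We show that this barrier disappears when error is measured in probability. For every $\varepsilon>0$ we construct a non-adaptive, unbiased, equal-weight pattern whose error is at most $n^{-1+\varepsilon}$, with probability $1-O(1/\log n)$, for every smooth function cut off along a smooth closed curve. We then determine the best exponent of convergence in probability among all non-adaptive planar schemes with nonnegative weights. For edges and amplitudes of class $C^r$ it is $3/4$ if $1<r<2$, and $1-1/(2r+2)$ if $r\ge2$. For $C^2$ edges that may form corners it is $4/5$. For smooth closed hypersurfaces in dimension $d$, our construction approaches the exponent that jittering has in dimension $d-1$. All results are asymptotic, and the variance is not improved.

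Additional Key Words and Phrases: Monte Carlo integration, point processes, stratified sampling, visibility, discrepancy, Besicovitch sets

## 1. INTRODUCTION

Visibility makes the integrands of rendering discontinuous. About $\sqrt n$ of the $n$ strata of a jittered pattern meet the edge of an occluder. Each contributes an independent error of order $1/n$, for a total of $n^{-3/4}$.

Öztireli [2016] studied how correlations between strata change this error. He found that a randomly shifted grid improves considerably when its orientation suits the integrand. Finding that orientation takes knowledge of the scene, so he proposed a random rotation as the non-adaptive substitute. For a disc, however, all orientations are equally bad, because its boundary is tangent to the rows of every grid somewhere. This leaves a basic question. *How much can correlations achieve when nothing is known about the position or direction of the edges?*

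For the variance, discrepancy theory gives the answer: with equal weights, at most a constant factor can be gained over jittering. But the variance sees only first and second order product densities, and it can be dominated by rare realizations. We study the error of a typical realization.

Our pattern consists of thin strips, each filled with parallel rows of points like the slats of a Venetian blind. The slopes of the strips are correlated at all scales. As a result, any given curve of bounded curvature is, with probability tending to one, *tangent to no slat direction anywhere*. The integral over a slat then varies smoothly from slat to slat. Few slats suffice, and the remaining budget can be spent along them.

Our contributions are:

- An unbiased equal-weight pattern in every dimension $d\ge2$, with error bounds for edges of class $C^r$, $r\ge2$. Its exponent of convergence in probability tends to $\frac12+\frac1{2(d-1)}$ as $r\to\infty$, against $\frac12+\frac1{2d}$ for jittering (Theorem 1).
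- A matching bound in the plane. For $r\ge2$, a plain average over this pattern converges as fast as any non-adaptive method, including those that reconstruct the edge (Theorem 2).
- Sharp planar lower bounds, for nonnegative weights, for rough edges and for $C^2$ edges with corners (Theorem 3). The optimal exponent *jumps* from $3/4$ to $5/6$ when curvature becomes bounded, and it equals $4/5$ when several $C^2$ occluders overlap (Theorem 4).

## 2. RELATED WORK

**Variance and discrepancy** The rate $n^{-1/2-1/(2d)}$ for discontinuous integrands is known for stratified sampling and scrambled nets [Mitchell 1996; He and Wang 2015]. For any $n$ equally weighted points in the plane, the squared error averaged over translated and dilated discs is at least $cn^{-3/2}$ [Beck 1987; Montgomery 1994]. For *straight* edges, typical errors are known to be much smaller than the root mean square [Beck and Chen 1993], since a line rarely aligns with a lattice. That mechanism fails for closed smooth curves, which have tangents in all directions.

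**Error in probability** Kunsch and Rudolf [2019] determine optimal confidence bounds for smooth integrands. Medians of randomized nets exploit the gap between typical error and variance [Pan and Owen 2023]. For integrands with jumps, the rate proved for such medians by Liu [2025] is that of the mean. We know of no earlier non-adaptive linear estimator with a better exponent than jittering for general curved edges.

**Line sampling and preintegration** Integrating along lines smooths a jump that the lines cross transversally [Griewank et al. 2018]. At tangencies this smoothing breaks down [Gilbert et al. 2021]. Singh and Jarosz [2017] shear a sampling pattern to suit the spectrum of the integrand. We use the same smoothing principle, but obtain transversality without information on the integrand.

**Set estimation** Nonlinear estimators that reconstruct a region can estimate its area faster than $n^{-3/4}$ [Korostelev and Tsybakov 1993; Arias-Castro et al. 2016]. The exponent in Theorem 2 is familiar from this literature, and its proof is the classical hidden bump argument [Bakhvalov 1959]. What is new is that an unweighted average attains it.

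**Besicovitch sets** Sawyer [1987] and Wisewell [2004] constructed universal functions that pack smooth families of curves and surfaces into null sets. Our slope field is a random version of this idea. The proof of Lemma 1 adapts the first-hit argument of Peres and Solomyak [2002] for lines meeting a random Cantor set; see also Chang et al. [2025]. Our lower bounds use the Kakeya maximal inequality of Córdoba [1977].

## 3. PRELIMINARIES

### 3.1 Integrands

The domain is $V=[0,1)^d$ with opposite faces identified. We put $k=d-1$ and write $x=(y,z)$ with $y\in\mathbb R^k$. Vectors carry the maximum norm. For non-integer $r$, $C^r$ is the Hölder space.

An *edge function* of class $(r,B)$ is a function $\phi$ on $V$ with
$$\|\phi\|_{C^r}\le B,\qquad |\phi|+|\nabla\phi|\ge 1/B .$$
We use two families of integrands.

- $\mathcal S^r(B)$ consists of the functions $f=g\,\mathbf 1\{\phi>0\}$, with $\|g\|_{C^r}\le B$ and $\phi$ of class $(r,B)$.
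- For $d=2$, $\mathcal C(B)$ consists of the functions $f=g\prod_{i\le p}\mathbf 1\{\phi_i>0\}$, with $p\le B$, $\|g\|_{C^2}\le B$ and each $\phi_i$ of class $(2,B)$. These edges may cross or touch in any way.

### 3.2 Sampling Schemes

A *scheme* estimates $I=\int_Vf$ by $\hat I=\sum_i w_if(x_i)$. It has at most $n$ random points and random weights $w_i\ge0$, whose joint law does not depend on $f$.

The *optimal exponent* of a family $\mathcal F$ is the supremum of all $\alpha$ for which some sequence of schemes satisfies
$$\lim_{n\to\infty}\ \sup_{f\in\mathcal F(B)}\mathbb P\big(|\hat I-I|>n^{-\alpha}\big)=0\quad\text{for every }B .$$

### 3.3 Two Inequalities

The Paley–Zygmund inequality states that $\mathbb P(Z\ge\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$ for $Z\ge0$. If $e_i\in\{0,1\}$ are independent fair bits and $X=t_0+\sum_{i\ge1} e_it_i$, then $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hence
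$$\mathbb P\Big(X^2\ge\tfrac18\sum_{i\ge1}t_i^2\Big)\ge\tfrac1{12}.\tag{1}$$

We use the theorem of Córdoba [1977] in the following form. Fix a rectangle of aspect ratio $N\ge2$ and a measurable set $\Omega\subset\mathbb R^2$. Let $\Omega^*$ be the union of all congruent copies of the rectangle that have at least a fraction $c$ of their area in $\Omega$. Then
$$|\Omega^*|\le Cc^{-2}(\log N)^2|\Omega|.\tag{2}$$

## 4. VENETIAN BLIND SAMPLING

### 4.1 The Pattern

The pattern has positive integer parameters $K$, $M$ and $q$. Put $L=8^K$.

**Slopes** For $0\le l\le K$, divide $[0,1)^k$ into cubes of side $8^{-l}$. Give every cube an independent vector $U$, uniform in $[-1,1]^k$. The $L^k$ smallest cubes are the *leaves*. A leaf $Q$ has center $c_Q$, ancestors $Q_0\supset\dots\supset Q_K=Q$, and slope
$$\theta_Q=\sum_{l=0}^K8^{-l}U_{Q_l}.$$

**Slats** Draw $m$ uniformly from $\{M,\dots,2M-1\}$ and, independently for each leaf, $s_Q$ uniformly from $[0,1]$. The slats of $Q$ are the $m$ pieces of hyperplanes
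$$z=\theta_Q\cdot y+s_Q+i/m,\qquad |y-c_Q|\le1/L,\qquad 0\le i<m .$$

**Points** Fix a smooth function $\chi$ that is positive on $(-1,1)$, zero elsewhere, and satisfies $\sum_{i\in\mathbb Z}\chi(t-i)=1$. It is a probability density. Let $\tau$ be its quantile function, applied to vectors coordinatewise. Independently for each slat, draw one uniform point $t$ from each of the $q^k$ equal subcubes of $[0,1]^k$. Place a sample on the slat above $y=c_Q+\tau(t)/L$.

All samples are reduced modulo one, and $\hat I$ is the average of $f$ over these $(Lq)^km$ points.

**Bias** Put $\chi_Q(y)=\prod_j\chi(L(y-c_Q)_j)$ and define the slat integral
$$F_Q(s)=\int\chi_Q(y)\,f(y,\theta_Q\cdot y+s)\,dy .$$
Given the slats, the mean of $\hat I$ is
$$\bar I=\sum_Q\frac1m\sum_{i=0}^{m-1}F_Q(s_Q+i/m).\tag{3}$$
The periodized functions $\chi_Q$ sum to one, so $\sum_Q\int_0^1F_Q=I$. Thus $\hat I$ is unbiased for every integrable $f$, even conditionally on $m$ and the slopes.

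### 4.2 Avoiding Tangencies

The slope of a smooth edge can pass continuously through the whole range of the $\theta_Q$. The first lemma says that the slope field nevertheless tends to jump over it. The three lemmas below are proved in Appendix A.

**Lemma 1.** *If $\gamma:\mathbb R^k\to\mathbb R^k$ is $D$-Lipschitz, $D\ge1$, then*
$$\mathbb P\big(|\theta_Q-\gamma(c_Q)|\le D/L\text{ for some leaf }Q\big)\le C(k,D)/K .$$

**Lemma 2.** *Let $f\in\mathcal S^r(B)$ with $r\ge2$, or let $d=r=2$ and $f\in\mathcal C(B)$. There is an event $E$, determined by $f$ and the slopes, with $\mathbb P(E^c)\le C/K$, on which the following holds for every leaf. In the first case $\|F_Q\|_{C^r}\le CL^\kappa$. In the second case $F_Q$ is Lipschitz and $F_Q'$ has total variation at most $CL^\kappa$ over a period.*

**Lemma 3.** *For the same integrands, $\mathbb E(\hat I-\bar I)^2\le CM^{-1}q^{-d}$.*

Here and in the rest of this section, $\kappa$ depends only on $d,r$, and $C$ only on $d,r,B$. Both may change from line to line.

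### 4.3 Error of the Pattern

**Theorem 1.** *Let either $d\ge2$, $r\ge2$, $\mathcal F=\mathcal S^r$ and $a=2r+1$, or $d=r=2$, $\mathcal F=\mathcal C$ and $a=4$. Put*
$$\alpha=\frac{ad}{2a(d-1)+2}.$$
*For $K\ge1$ and $n\ge(2L)^{2d}$, choose $M=\lceil n^{d/(ak+1)}\rceil$ and $q=\lfloor(n/2M)^{1/k}/L\rfloor$. The pattern has at most $n$ points, and for every $f\in\mathcal F(B)$ there is an event $E$ with*
$$\mathbb P(E^c)\le C/K,\qquad \mathbb E\big[(\hat I-I)^2\mathbf 1_E\big]\le CL^\kappa n^{-2\alpha}.\tag{4}$$
*In particular, for large $n$ and uniformly over $f\in\mathcal F(B)$:*

*(i) For every $\delta>0$, a fixed $K=K(\delta,d,r,B)$ gives $\mathbb P(|\hat I-I|>C'n^{-\alpha})\le\delta$, with $C'$ independent of $n$.*

*(ii) For every $\varepsilon>0$, the choice $K=\lfloor c\log n\rfloor$ with a small $c=c(\varepsilon,d,r)>0$ gives*
$$\mathbb P\big(|\hat I-I|>n^{-\alpha+\varepsilon}\big)=O(1/\log n).$$

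*Proof.* Since $d/(ak+1)\le2/5$, the condition on $n$ ensures $q\ge1$. The number of points is less than $2M(Lq)^k\le n$.

Take $E$ from Lemma 2 and fix slopes in $E$. Given $m$, the terms of (3) are independent randomly shifted grid rules in one dimension. By Parseval's identity,
$$\mathbb E\big[(\bar I-I)^2\mid\text{slopes}\big]=\sum_Q\frac1M\sum_{l\ne0}\ \sum_{m=M}^{2M-1}|\widehat{F_Q}(lm)|^2 .$$
For $\mathcal S^r$, Jackson's theorem gives $\sum_{|j|\ge T}|\widehat{F_Q}(j)|^2\le CL^\kappa T^{-2r}$. So the innermost sum is at most $CL^\kappa(|l|M)^{-2r}$. For $\mathcal C$ we have $|\widehat{F_Q}(j)|\le CL^\kappa j^{-2}$. In both cases the total is at most $CL^\kappa M^{-a}\le CL^\kappa n^{-2\alpha}$.

By Lemma 3, the remaining error has mean square at most
$$CM^{-1}q^{-d}\le CL^dM^{1/k}n^{-d/k}\le CL^dn^{-2\alpha}.$$
This proves (4). Statements (i) and (ii) follow from Markov's inequality. In (ii) we choose $c$ so that $L^\kappa\le n^\varepsilon$ and $(2L)^{2d}\le n$. ∎

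**Remarks** In the plane, $\alpha=1-1/(2r+2)$ for $\mathcal S^r$ and $\alpha=4/5$ for $\mathcal C$. In dimension $d$, with $r\ge2$, the exponent exceeds that of jittering whenever $r>d/2$. It tends to $\frac12+\frac1{2(d-1)}$ as $r\to\infty$. The pattern in (ii) depends on $n,d,r,\varepsilon$ and the family, but not on $B$.

## 5. LIMITS OF NON-ADAPTIVE SAMPLING

In this section $d=2$. By Fubini's theorem, a lower bound for random points follows from one for arbitrary fixed points and a random integrand whose law does not depend on them.

### 5.1 Smooth Edges

**Theorem 2.** *For $r\ge2$ there are $B,c>0$ with the following property for large $n$. Let $\hat I$ be any estimator, linear or not, that uses the values of $f$ at $n$ random points chosen independently of $f$. Then some $f\in\mathcal S^r(B)$ satisfies*
$$\mathbb P\big(|\hat I-I|\ge cn^{-1+1/(2r+2)}\big)\ge\tfrac12 .$$

*Proof.* Let $1/h=\lceil(8n)^{1/(r+1)}\rceil$. Fix a nonzero smooth bump $0\le\beta\le1/2$ supported in $(0,1)$. With $u$ uniform in $[0,1]$ and fair bits $e_i$, take $g=1$ and
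$$\phi(y,z)=\sin2\pi(z-u)+h^r\sum_{0\le i<1/h}e_i\,\beta(y/h-i).$$
Switching on $e_i$ adds to $f$ the indicator of a set $A_i$. These sets are disjoint and have a common area $v\asymp h^{r+1}$.

A given point lies in their union with probability at most $h^r$. So the expected number of sets containing a sample is at most $nh^r\le1/(8h)$. With probability at least $3/4$, therefore, at least $1/(2h)$ of the bits are unobserved.

Given $u$ and the observed bits, $I$ is then a constant plus $v$ times a binomial variable with at least $1/(2h)$ trials. For small $c'$ and large $n$, it lies within $c'h^{r+1/2}$ of any prescribed number with probability at most $1/3$. Finally, $h^{r+1/2}\asymp n^{-1+1/(2r+2)}$. ∎

### 5.2 Rough Edges and Corners

The next bounds do not come from missing information. They use the form of the estimator as a weighted sum.

**Theorem 3.** *Let either $\mathcal F=\mathcal S^r$ with $1<r<2$ and $\alpha=3/4$, or $\mathcal F=\mathcal C$ and $\alpha=4/5$. For every $\varepsilon>0$ there are $B,c>0$ such that, for large $n$, every scheme with nonnegative weights has*
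$$\sup_{f\in\mathcal F(B)}\mathbb P\big(|\hat I-I|\ge n^{-\alpha-\varepsilon}\big)\ge c .$$

The proof, in Appendix B, has three steps. First, every point set is unevenly distributed in some frequency band. Second, this forces many thin lens-shaped regions to carry the wrong weight. Third, a random edge runs along enough of these lenses, and including or omitting each at random produces the error.

The third step is where Venetian blinds escape. For edges of bounded curvature, a second moment in this step can receive an equal contribution from every scale. Rough edges make the contributions summable. Corners do so indirectly: a scheme that integrates corners well must have badly weighted lenses in many directions.

## 6. APPLICATION TO VISIBILITY SAMPLING

A soft shadow is the integral over a planar light of an emission function times a binary visibility function [Öztireli 2016]. Scale the light to lie inside $V$. If the emission fades smoothly to zero and the silhouette is smooth, the integrand belongs to $\mathcal S^r$. A square or circular light with $C^2$ emission, behind boundedly many occluders with $C^2$ silhouettes, gives an integrand in $\mathcal C$. The boundary of the light counts among its edges.

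**Theorem 4.** *In the plane, the optimal exponents of non-adaptive schemes with nonnegative weights are those in Table I. They are the same if only unbiased equal-weight schemes are allowed.*

Table I. Optimal exponents of convergence in probability in the plane.

| Integrands | Exponent | Pattern |
|---|---|---|
| $\mathcal S^r$, $1<r<2$ | $3/4$ | random jitter |
| $\mathcal C$ ($C^2$ edges with corners) | $4/5$ | Venetian blind |
| $\mathcal S^r$, $r\ge2$ | $1-\dfrac1{2r+2}$ | Venetian blind |

*Proof.* Theorems 2 and 3 show that no larger exponent is possible. Theorem 1(ii) supplies the schemes for the last two rows. For $r>1$, an edge is covered by boundedly many Lipschitz graphs, so it meets $O(\sqrt n)$ strata of a square grid. Random jitter therefore has variance $O(n^{-3/2})$, which gives the first row. ∎

**Medians** Under the assumptions of Theorem 1, divide the budget among $\lceil16\log n\rceil$ independent copies of the pattern in (ii), and return the median estimate. Each copy fails with probability at most $1/4$ for large $n$. By Hoeffding's inequality the median fails with probability at most $n^{-2}$, and its error never exceeds $2B$. Since $\varepsilon$ is arbitrary, this nonlinear estimator has *root mean square* error $O(n^{-\alpha+\varepsilon})$, with no edge detection.

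**Discs** Consider discs $D\subset V$ with uniform center and radius uniform in $[1/8,1/4]$. Apply Theorem 1(ii) with large $r$, and then Fubini's theorem. For every $\varepsilon>0$ we obtain arbitrarily large deterministic sets of $N$ points for which all but a fraction $O(1/\log N)$ of these discs contain $N|D|+O(N^\varepsilon)$ points. By contrast, the root mean square discrepancy over all discs is always at least of order $N^{1/4}$.

## 7. CONCLUSIONS AND FUTURE DIRECTIONS

Correlations alone can change the typical convergence rate for curved discontinuities. In the plane, they do so on $\mathcal S^r$ exactly when $r\ge2$. Several questions remain.

**Confidence and sample counts** Our failure probability decays only like $1/\log n$, and the constant in Theorem 1(i) is exponential in $1/\delta$. The variance bound of Section 2 shows that some exceptional event is unavoidable, but we have not determined its smallest probability. We claim no gain at the sample counts now used in rendering.

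**Higher dimensions** For $d\ge3$ we prove upper bounds only. It is open whether more than one dimension can be gained.

**Weights and smoother corners** Theorem 3 needs nonnegative weights, and its bound for corners uses edges of class $C^2$. We do not know whether signed weights or smoother arcs allow larger exponents.

## APPENDIX

## A. ANALYSIS OF THE PATTERN

### A.1 Proof of Lemma 1

Call a leaf *hit* if $|\theta_Q-\gamma(c_Q)|\le D/L$, and let $Z$ be the number of hit leaves. Given all vectors $U$ except that of the root, each leaf is hit with probability at most $(D/L)^k$. Hence $\mathbb EZ\le D^k$. We show that one hit usually brings order $K$ further hits in expectation.

Fix an integer $p$ with $8^p\ge20D$, and put $J=\lfloor K/(p+1)\rfloor$. We may assume $J\ge1$. Consider the $J$ levels $l=1,\,p+2,\,2p+3,\dots$. Call $l$ *favorable* for a leaf $Q$ if

- $|U_{Q_l}|\le1/2$, and
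- the base 8 digits of the first coordinate of $c_Q$ in places $l,\dots,l+p$ are $0,7,\dots,7$.

For a uniformly chosen leaf, these $J$ events are independent with probability $p_0=2^{-k}8^{-p-1}$. They do not involve the root vector. Call $Q$ *rich* if it has at least $p_0J/2$ favorable levels. By Chebyshev's inequality, the expected number of hit leaves that are not rich is at most $4D^k/(p_0J)$.

Order the leaves depth first, with children in lexicographic order. Let $E_Q$ be the event that $Q$ is the first rich hit leaf. It is determined by the vectors on the ancestors of $Q$ and of earlier leaves. Condition on these vectors, assume $E_Q$, and let $l$ be favorable.

Translate $Q_{l+p}$ by $8^{-l-p}$ in the first coordinate, and call the result $Q'$. By the digit condition, $Q'$ lies in a later sibling of $Q_l$. The vectors of that sibling and its descendants are still independent and uniform. For a leaf $\tilde Q\subset Q'$ we can thus write
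$$\theta_{\tilde Q}=\vartheta+8^{-l}X,\qquad\vartheta=\sum_{i<l}8^{-i}U_{Q_i}.$$
Here $X$ is a uniform vector in $[-1,1]^k$ plus an independent vector of norm at most $1/7$. So its density equals $2^{-k}$ on $|X|\le6/7$.

The leaf $\tilde Q$ is hit when $X$ lies within $D8^{l-K}\le D8^{-p}$ of the point $8^l(\gamma(c_{\tilde Q})-\vartheta)$. This point has norm at most
$$8^l\big(|\gamma(c_{\tilde Q})-\gamma(c_Q)|+|\gamma(c_Q)-\theta_Q|+|\theta_Q-\vartheta|\big)\le3D8^{-p}+\tfrac12+\tfrac17 .$$
Since $4D8^{-p}+9/14<6/7$, the leaf is hit with probability exactly $(D8^{l-K})^k$. There are $8^{k(K-l-p)}$ leaves in $Q'$, so the expected number of hits in $Q'$ is $c_1=(D8^{-p})^k$.

Different favorable levels give disjoint cubes $Q'$. Therefore $\mathbb E[Z\mid E_Q]\ge c_1p_0J/2$. As the events $E_Q$ are disjoint,
$$\mathbb P(Z>0)\le\frac{2D^k}{c_1p_0J}+\frac{4D^k}{p_0J}\le\frac CK .\qquad∎$$

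### A.2 Proof of Lemma 2

We may assume that $K$ is large in terms of $B$, since otherwise $E$ can be empty.

**Transversality** For an edge function $\phi$ of $f$, put $\Phi_Q(y,s)=\phi(y,\theta_Q\cdot y+s)$. Let $E$ be the event that, for all edge functions of $f$ and all leaves,
$$|\Phi_Q|+|\nabla_y\Phi_Q|\ge1/L\quad\text{whenever }|y-c_Q|\le1/L.\tag{5}$$

Suppose that (5) fails at a point with coordinates $(y,z)$. We have $\nabla_y\Phi_Q=\nabla_y\phi+\theta_Q\,\partial_z\phi$ and $|\theta_Q|\le8/7$. The bound $|\phi|+|\nabla\phi|\ge1/B$ therefore forces $|\partial_z\phi|\ge c>0$ there. Changing $z$ by $O(1/L)$, we reach a zero of $\phi$ at which
$$|\partial_z\phi|\ge c/2,\qquad|\theta_Q+\nabla_y\phi/\partial_z\phi|=O(1/L).$$

By the implicit function theorem, the zeros in $[-1,2]^k\times[0,1]$ with $|\partial_z\phi|\ge c/2$ are covered by $O(1)$ graphs $z=\psi_i(y)$ over balls, with bounded second derivatives. These graphs depend only on $\phi$. Extend each $\nabla\psi_i$ to a Lipschitz map $\gamma_i$ on $\mathbb R^k$. Then $|\theta_Q-\gamma_i(c_Q)|=O(1/L)$ for some $i$. Lemma 1 gives $\mathbb P(E^c)\le C/K$.

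**One edge** Assume (5). Split $\chi_Q(y)g(y,\theta_Q\cdot y+s)$ by a smooth partition of unity in $(y,s)$ into $O(L^{2d})$ pieces. Each is supported in a box of side at most $c'L^{-2}$ within $|y-c_Q|\le1/L$, where $c'$ is small.

If $\Phi_Q$ has no zero in a box, the indicator is constant there. Otherwise $|\partial_{y_j}\Phi_Q|\ge1/L$ at a zero, for some $j$. Half of this bound persists up to a distance of order $1/L$. Within the box, $\{\Phi_Q>0\}$ is then one side of a graph $y_j=\zeta(y',s)$, where $y'$ denotes the other coordinates of $y$. Implicit differentiation gives $\|\zeta\|_{C^r}\le CL^\kappa$.

Let $A$ be the primitive of the piece in the variable $y_j$. Integrating first in $y_j$ leaves $A$ evaluated at $\zeta$ and at a constant. This has $C^r$ norm at most $CL^\kappa$. Integration in $y'$ and summation over the pieces prove the first claim.

**Several edges** For $d=2$, localize in the same way. Each edge that meets a box imposes a condition $y>\zeta_i(s)$ or $y<\zeta_i(s)$. Let $\zeta^-$ be the largest lower limit and $\zeta^+$ the smallest upper limit, counting the sides of the box as limits. The piece contributes
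$$A\big(\max(\zeta^+,\zeta^-),s\big)-A(\zeta^-,s).$$
A function with bounded second derivative is a difference of convex Lipschitz functions. This property survives maxima, and hence minima, because
$$\max(u_1-u_2,\,v_1-v_2)=\max(u_1+v_2,\,v_1+u_2)-(u_2+v_2).$$
So both limits have derivatives of size and total variation at most $CL^\kappa$. The chain rule gives the second claim. ∎

### A.3 Proof of Lemma 3

On a fixed slat, regard $f$ as a function of $t\in(0,1)^k$. Let $v_j$ be its total variation in $t_j$, averaged over the other coordinates.

By the Efron–Stein inequality, its variance on a subcube is at most the sum over $j$ of its mean squared oscillation in $t_j$. Oscillations are at most $2B$, and along a row of subcubes they sum to at most the total variation. The average of the $q^k$ samples on the slat thus has variance at most
$$q^{-2k}\cdot2Bq^{k-1}\sum_jv_j=2Bq^{-d}\sum_jv_j .$$

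Total variation is unchanged by the monotone map $\tau$. On each coordinate line it is at most a constant times one plus the number of zeros of the edge functions. The line is specified by its other $y$ coordinates and the offset of the slat modulo one. These have joint density at most $L^{k-1}$. The edges have bounded area, so the area formula gives $\mathbb Ev_j\le CL^{k-1}$.

There are $L^km$ slats, sampled independently, each with weight $1/(L^km)$. Hence $\mathbb E(\hat I-\bar I)^2\le CM^{-1}q^{-d}$. ∎

## B. PROOF OF THEOREM 3

### B.1 Setup

We treat the *rough case* and the *corner case* together. In the rough case we may assume $3/2\le r<2$, since the families are nested. In the corner case $r=2$.

Fix $\varepsilon<1/100$, and then $\eta>0$ sufficiently small in terms of $\varepsilon$ and $r$. Put
$$R=n^\eta,\qquad\Delta=n^{-\alpha-\varepsilon}.$$
Constants in $\lesssim$ and $O(\cdot)$ depend only on $r,\varepsilon,\eta$, and $n$ is large. Fix an even smooth function $0\le b\le1$, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$.

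Let $\nu=\sum w_i\delta_{x_i}$ be a fixed rule, extended periodically, and put $\mu=\nu-dx$. Its error is $\mu(f)$. We will give a list of $O(1)$ random integrands in $\mathcal F(B)$, independent of $\nu$, such that one of them has $\mathbb P(|\mu(f)|\ge\Delta)\gtrsim1$. Choosing uniformly from the list then proves the theorem. We put $f=1$ on the list, so we may assume $|\mu(1)|<\Delta$.

Define frequencies $\lambda_j=\lambda_0R^j$ for $0\le j\le J=O(1)$ as follows.

- In the rough case, $\lambda_0=n^{1/10}$, and $J$ is least with $\lambda_J^2\ge nR$. The kernel $\Psi_j$ has Fourier transform $b(\xi_1/\lambda_j)\,b(\xi_2/\lambda_j)$.
- In the corner case, $\lambda_0=n^{2/5}$, $\ell=n^{-2/5+\varepsilon}$, and $J$ is least with $\lambda_J\ge n\ell R$. For $|v|\le1$, the kernel $\Psi_j=\Psi_{j,v}$ has Fourier transform $b(\ell(\xi_1+v\xi_2))\,b(\xi_2/\lambda_j)$.

### B.2 An Uneven Frequency Band

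**Fine scale** The kernel $\Psi_J$ is a normalized linear image of a fixed Schwartz function, adapted to a cell of area at most $1/(nR)$. Dilate this cell by $R^{1/4}$ and place it at each sample. The union has area $o(1)$, and outside it $\Psi_J*\nu$ has $L^1$ norm $o(1)$. Therefore
$$\Psi_J*\mu\le-3/4\quad\text{outside a set of area }o(1).\tag{6}$$

**Coarse scale** We may assume
$$\|\Psi_0*\mu\|_{L^1(V)}\le1/10.\tag{7}$$

In the rough case, put on the list the function
$$\sum_{l\in\mathbb Z^2}(1+|l|)^{-5}\big(e_l\cos2\pi l\cdot x+e_l'\sin2\pi l\cdot x\big),$$
with fair bits $e_l,e_l'$. Its $C^2$ norm is bounded. By (1), either we are done or $|\hat\mu(l)|\lesssim(1+|l|)^5\Delta$ for all $l$. In the latter case $\|\Psi_0*\mu\|_\infty\lesssim\lambda_0^7\Delta=o(1)$.

In the corner case, put on the list the indicator of an axis-parallel rectangle with uniform position and side lengths uniform in $[1/4,3/4]$. We are done unless its error is below $\Delta$ with probability at least $1-c_0$, where $c_0$ is a small constant.

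Put $\ell_0=n^{-2/5-\varepsilon/4}$. A uniformly placed square of side $\ell_0$ is an alternating sum of four rectangles with a common lower left corner. Take the offsets from that corner to the square uniform in $[1/4,1/2]$. The law of each rectangle is then at most four times the law above. So, with probability at least $1-16c_0$, the square has error at most $4\Delta=o(\ell_0^2)$.

Let $\Pi$ be the normalized indicator of $[0,\ell_0]^2$. The function $\Pi*\mu$ is at least $-1$ and has integral $o(1)$. It follows that $\|\Pi*\mu\|_1\le32c_0+o(1)$. Also $\|\Psi_0-\Psi_0*\Pi\|_1\lesssim\ell_0\lambda_0=o(1)$. For small $c_0$ this gives (7), for all $v$.

**Choice of band** By (6) and (7), there is $j\ge1$ for which $P=\Psi_j-\Psi_{j-1}$ satisfies
$$|P*\mu|\gtrsim1\quad\text{on a set of area}\gtrsim1.\tag{8}$$

In the rough case, split $P$ by a smooth angular partition into parts with spectra in $|\xi_1|\le2|\xi_2|$ and $|\xi_2|\le2|\xi_1|$. One part satisfies (8). We close the list under exchange of coordinates, so we may assume it is the first. Call it $P_v$, and put $v=0$, $\lambda=\lambda_j$ and $w=1$.

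In the corner case, a single $j$ works for a set of $v$ of measure $\gtrsim1$. Call the kernels $P_v$, and put $\lambda=\lambda_j$ and $w=R/(\ell\lambda)\le n^{-\varepsilon}$.

In both cases we can select $\gtrsim1/w$ values of $v$ that satisfy (8) and have disjoint slope intervals
$$\Theta_v=[v-3w,\,v+3w]\subset[-3,3].$$
On the spectrum of $P_v$ we have $\lambda/(4R)\le|\xi_2|\le\lambda$ and $|v+\xi_1/\xi_2|\le2w$.

### B.3 Lenses with the Wrong Weight

Choose $h$, depending only on $n$ and $j$, so that $1/(2h)$ is an integer and $\rho=h^r\in[1/(20\lambda),1/(10\lambda)]$. Put $N=h/\rho$. Then
$$n^{-1/2}\le h\le n^{-1/20},\qquad N\ge n^{1/40},\qquad wN\ge10R,$$
and $h\ge\ell$ in the corner case. For a slope $\theta$, define a norm and a lens by
$$|x|_\theta=\max\big(|y|/h,\ |z-\theta y|/\rho\big),\qquad\mathcal L_\theta=\{0\le z-\theta y<\rho\,b(4y/h)\}.$$
The lens has area $\asymp h\rho$. Put
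$$Y(x,\theta)=\frac{\mu(x+\mathcal L_\theta)}{|\mathcal L_\theta|}\ge-1,\qquad H=\min(Y^2,1).$$

We call $(x,\theta)$ a *jet*. For a fixed constant $A$, let $\mathcal B_t$ denote any set of jets of the form
$$|y-y_0|\le t,\qquad|\theta-\theta_0|\le At^{r-1},\qquad|z-z_0-\theta_0(y-y_0)|\le At^r,$$
with $|\theta_0|\le3$.

**Lemma 4.** *There is a probability density $G$ on $V\times[-3,3]$ such that*
$$G\lesssim R^6wNH,\qquad\int_{\mathcal B_t}G\lesssim D_t\,t^{r+1}(t^{r-1}+w)\quad(h\le t\le1),\tag{9}$$
*where $D_t=1$ if $t^r\ge R^3h$, and $D_t=R^5$ otherwise.*

*Proof.* Fix a selected $v$, and write $P=P_v$ and $\Theta=\Theta_v$.

**Step 1: reconstruction from lenses.** Use the frequency coordinates $u=(h(\xi_1+\theta\xi_2),\,\rho\xi_2)$. The function $Y(\cdot,\theta)$ is obtained from $\mu$ by the multiplier $\Lambda(u)$, the average of $e^{2\pi iu\cdot x}$ over $\{0\le z<b(4y)\}$. We have $\operatorname{Re}\Lambda\ge1/2$ for $|u|\le1/10$.

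Let $b_1$ be $b(10\,\cdot)$ normalized to have integral one. Define the kernel $\varphi_\theta$ by
$$\widehat{\varphi_\theta}(\xi)=\hat P(\xi)\,b_1(u_1)\,|u_2|\,/\Lambda(u).$$
This symbol is supported in $|u|\le1/10$, and it vanishes unless $\theta\in\Theta$. Since $\int b_1(u_1)|u_2|\,d\theta=1/N$,
$$P*\mu=N\int_\Theta\varphi_\theta*Y(\cdot,\theta)\,d\theta.\tag{10}$$
Similarly $N\int|\widehat{\varphi_\theta}|^2d\theta\lesssim1$. Plancherel's theorem and Cauchy–Schwarz give, for any square integrable $W$,
$$\Big\|N\int_\Theta\varphi_\theta*W(\cdot,\theta)\,d\theta\Big\|_2^2\lesssim N\iint W^2.\tag{11}$$

Derivatives of the symbol of order $p$ in $u$ are $O_p(R^p)$. In the rough case this holds because those of $\hat P$ in $\xi$ are $O_p((R/\lambda)^p)$. In the corner case we use
$$\ell(\xi_1+v\xi_2)=(\ell/h)u_1+\ell(v-\theta)u_2/\rho,$$
whose coefficients are $O(R)$. Hence $|\varphi_\theta(x)|\le C_p(h\rho)^{-1}(1+|x|_\theta/R)^{-p}$ for every $p$. As $|Y|\lesssim n^2$, the parts of the kernels outside the *plates* $T_\theta=\{|x|_\theta\le R^2\}$ contribute $O(1/n)$ to (10), even in absolute value.

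**Step 2: overloaded lenses.** Writing $\operatorname{avg}$ for the mean over a set, put
$$S(x)=N\int_\Theta\operatorname*{avg}_{x+2T_\theta}H(\cdot,\theta)\,d\theta,\qquad\Omega=\{S\ge R^{-5}\}.$$
We claim that, for a large constant $C_1$ and $\theta\in\Theta$,
$$|Y(x',\theta)|>C_1\quad\Longrightarrow\quad x'+T_\theta\subset\Omega.\tag{12}$$

Indeed, cover $x'+\mathcal L_\theta$ by $O(1)$ balls of radius $1/100$ in the norm $|\cdot|_\theta$. Since $Y\ge-1$, the hypothesis means $Y>C_1$. So one of the balls has $\nu$-mass at least $2|\mathcal L_\theta|$. Call its center $x_1$. This ball lies in $x''+\mathcal L_{\theta'}$ whenever
$$|\theta'-\theta|\le1/(2N),\qquad|x''+(0,\rho/2)-x_1|_\theta\le1/100 .$$
The weights are nonnegative, so $H(x'',\theta')=1$ for all such jets. If $x\in x'+T_\theta$, these $x''$ lie in $x+2T_{\theta'}$ and fill a fraction $\gtrsim R^{-4}$ of it. Thus $S(x)\gtrsim R^{-4}$, which proves (12).

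**Step 3: $\Omega$ is spread out.** Let $\mathcal G$ be the set of jets $(x',\theta)$, $\theta\in\Theta$, whose plate $x'+T_\theta$ has at most half of its area in $\Omega$. Let $\Omega^*$ be the union of the plates of all other jets with $\theta\in\Theta$. By (12), $Y^2\le C_1^2H$ on $\mathcal G$.

Tile $V$ by squares $Q$ of side $\sigma\asymp R^3h$. Plates have diameter $o(\sigma)$. Let $W=Y\mathbf 1_{\mathcal G}\mathbf 1_{2Q}$, where $2Q$ is the concentric double of $Q$. For a jet in $\mathcal G$, at least one eighth of $x'+2T_\theta$ lies outside $\Omega$. By Fubini's theorem,
$$N\iint W^2\lesssim\int_{3Q\setminus\Omega}S\le9R^{-5}|Q| .$$
If $x\in Q\setminus\Omega^*$, then $W(\cdot,\theta)=Y(\cdot,\theta)$ on $x+T_\theta$ for every $\theta\in\Theta$. So (10), (11) and the tail bound give
$$\int_{Q\setminus\Omega^*}|P*\mu|^2=o(|Q|).$$

By (8), there are $\gtrsim\sigma^{-2}$ squares in which $|P*\mu|\gtrsim1$ on a fixed fraction of the area. In these squares $|\Omega^*\cap Q|\gtrsim|Q|$. The plates fit in congruent rectangles of comparable area, so (2) yields $|\Omega\cap3Q|\ge|Q|/R$.

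Let $\omega$ be the average, over these squares, of the uniform probability densities on $\Omega\cap3Q$. Then $\omega$ is supported in $\Omega$, $\omega\lesssim R$, and every square of side $\sigma$ has $\omega$-mass $\lesssim\sigma^2$.

**Step 4: the density.** Draw $x$ from $\omega$. Then draw a jet $(x',\theta)$ with $\theta\in\Theta$ and $x'\in x+2T_\theta$, with density proportional to $H$. The resulting jet has density
$$G_v(x',\theta)=N\,\mathbf 1_\Theta(\theta)\,H(x',\theta)\operatorname*{avg}_{x'+2T_\theta}(\omega/S)\lesssim R^6NH .$$

Suppose this jet lies in $\mathcal B_t$, with $t\ge h$. Then $x$ lies in a fixed parallelogram of area $O(R^4t^{r+1})$, which has $\omega$-mass $O(R^5t^{r+1})$. If $t^r\ge R^3h$, then $x$ lies in a fixed union of $O(t^{r+1}/\sigma^2)$ squares of side $\sigma$, which has mass $O(t^{r+1})$. Hence $\int_{\mathcal B_t}G_v\lesssim D_tt^{r+1}$.

Let $G$ be the average of the $G_v$. There are $\gtrsim1/w$ of them, with disjoint supports, and only a fraction $O(t^{r-1}+w)$ of them meet $\mathcal B_t$. This gives (9). ∎

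### B.4 A Random Edge Finds the Lenses

**The curve** Define the periodic function
$$\psi(y)=a_0+A_0(a_1\cos2\pi y+a_2\sin2\pi y)+\sum_{l\ge2}\sum_{i\in\mathbb Z}2^{-l(r+\eta)}\big(a_{li}+a_{li}'(2^ly-i)\big)\,b(2^ly-i).$$
The coefficients at level $l$ have period $2^l$ in $i$. Apart from this, all coefficients are independent and uniform in $[-1,1]$. We have $\|\psi\|_{C^r}\lesssim1$.

Write $\mathbf j(y)=(y,\ \psi(y)\bmod1,\ \psi'(y))$. For a large constant $A_0$ and a suitable $A$, these jets have two properties.

(a) For fixed $y$, the last two coordinates of $\mathbf j(y)$ have density $\lesssim1$, and density $\gtrsim1$ where $|\theta|\le3$. This follows by varying $a_0,a_1,a_2$ alone.

(b) If $y,y'$ are at distance $t$ on the circle, then $\mathbf j(y')$ satisfies the inequalities defining $\mathcal B_t$ around $\mathbf j(y)$. Its last two coordinates have conditional density $\lesssim t^{1-2r-2\eta}$ given $\mathbf j(y)$.

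The first part of (b) is Taylor's theorem. For the second, choose $l,i$ with $t/4<2^{-l}\le t/2$ and $|2^ly'-i|\le1/2$. The pair $(a_{li},a_{li}')$ does not affect $\mathbf j(y)$. It moves $(\psi(y'),\psi'(y'))$ linearly, with determinant $2^{-l(2r+2\eta-1)}$.

**The second moment** Independently of $\psi$, put $y_i=s+(2i+s_i)h$ for $0\le i<1/(2h)$, with $s$ and the $s_i$ independent and uniform in $[0,1]$. These points are $h$-separated on the circle. Let
$$Z=h\sum_iG(\mathbf j(y_i)).$$
By (a), $\mathbb EZ\asymp1$. Given $s$ and $y_i$, the other points are uniform in disjoint intervals of length $h$. Separate the diagonal terms of $Z^2$, and group the others by dyadic distance $t\in[h,1]$. By (b) and (9),
$$\begin{aligned}\mathbb EZ^2&\lesssim h\|G\|_\infty+\sum_tt^{1-2r-2\eta}\sup_{\mathcal B_t}\int_{\mathcal B_t}G\\&\lesssim R^6wh^{2-r}+\sum_tD_t\,t^{-2\eta}\big(t+wt^{2-r}\big).\end{aligned}\tag{13}$$

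This is $O(1)$ when $\eta$ is small. To see it, note that $D_t>1$ only if $t\le n^{-1/50}$. In the rough case, every term contains a positive power of $t$ or $h$. This power makes the sum converge and absorbs the powers of $R$. In the corner case the same holds for $\sum D_tt^{1-2\eta}$, and the remaining terms are $O(wR^6)=O(n^{-\varepsilon}R^6)$.

By the Paley–Zygmund inequality, $Z\gtrsim1$ with probability $\gtrsim1$. Let $X_i$ be the $\mu$-measure of the lens placed at $\mathbf j(y_i)$. On this event, (9) gives
$$\sum_iX_i^2\gtrsim(h\rho)^2\sum_iH(\mathbf j(y_i))\gtrsim\frac{(h\rho)^2}{hR^6wN}=\frac{\rho^3}{R^6w}.\tag{14}$$
In the rough case $\lambda\le n^{1/2}R^{3/2}$, so this is $\gtrsim R^{-11}n^{-3/2}$. In the corner case $\lambda\le n\ell R^2$, so it is $\gtrsim R^{-11}n^{-8/5-\varepsilon}$. Both exceed $8\Delta^2$ for large $n$, provided $11\eta<\varepsilon$.

**The integrand** Let $\psi_i$ be the tangent line of $\psi$ at $y_i$. With fresh fair bits $e_i$, put
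$$\tilde\psi(y)=\psi(y)+\sum_ib\Big(\frac{2(y-y_i)}h\Big)\big(\psi_i(y)-\psi(y)\big)+\rho\sum_ie_i\,b\Big(\frac{4(y-y_i)}h\Big),$$
extended periodically. The first sum straightens the curve near each $y_i$, and the second adds lenses. Terms with different $i$ do not overlap, and Taylor's theorem gives $\|\tilde\psi\|_{C^r}\lesssim1$.

Let $g$ be the periodization in $z$ of $b(4(z-\psi(y)))$, and take
$$f=g\,\mathbf 1\{\sin2\pi(\tilde\psi(y)-z)>0\}.$$
This lies in $\mathcal F(B)$ for a constant $B$. Its law depends on $\nu$ only through $j$, so we put it on the list for each of the $J$ values of $j$.

Switching on $e_i$ adds to $f$ exactly the indicator of the $i$-th lens. Hence $\mu(f)=X_*+\sum_ie_iX_i$, where $X_*$ does not depend on the bits. By (1) and (14), $\mathbb P(|\mu(f)|\ge\Delta)\gtrsim1$. This completes the proof of Theorem 3. ∎
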